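# A global convergence analysis of methods without memory for polynomial generalized equations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many derivatives a one-point method without memory needs in order to converge globally for $0\in F(x)+G(x)$. Here $F\colon\mathbf R^n\to\mathbf R^m$ is a polynomial of degree at most $d$, and $G$ is any set-valued map with nonempty closed graph. Methods must commute with translations of $x$ and with changes of sign, but the work per step is not restricted. For $d\le 2p-2$ we construct a method using $p$ derivatives, each of whose sequences converges to a solution with order $p+1$, is unbounded, or clusters at a point where the linearized problem lacks an Aubin continuous inverse. If there is no such point and the residual has bounded level sets, the method converges from every starting point. For $d\ge2p$ every method has a cycle of regular non-solutions on some problem. Thus, for even $d$, the least number of derivatives is exactly $d/2+1$, in every dimension.

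*Keywords and phrases.* Generalized equations, global convergence, methods without memory, Aubin continuity, superquadratic convergence.

*2020 Mathematics Subject Classification.* Primary: 65K15, 65H10. Secondary: 49J53, 65Y20.

## 1. Introduction

We study the approximation of a solution $x^*$ of

$$0\in F(x)+G(x),\tag{1.1}$$

where $F$ maps $X=\mathbf R^n$ into $Y=\mathbf R^m$ and $G$ is a set-valued map between these spaces. Write

$$T_x(h)=\sum_{j=0}^p\frac1{j!}\nabla^jF(x)h^j .$$

The Taylor method is

$$0\in T_{x_k}(x_{k+1}-x_k)+G(x_{k+1}).\tag{1.2}$$

For $p=1$ it is Newton's method [7]. For $p=2$, Geoffroy and Piétrus [8] proved local superquadratic convergence under Aubin continuity, and Argyros [2] enlarged the radius of convergence without using more information about $F$. We ask when the information used in (1.2) is enough to make the radius *infinite*. That is, we consider all iterations

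$$x_{k+1}-x_k\in\Phi\bigl(T_{x_k},\,G(x_k+\cdot)\bigr).\tag{1.3}$$

These are the one-point methods without memory, in Traub's terminology [14], that do not depend on the origin of $X$.

The usual globalizations are not of this kind. Path searches [11] evaluate $F$ at trial points, and adaptive regularization [4] carries a parameter from step to step. The globally convergent higher-order methods in [1], [15] are given a bound on a Lipschitz constant.

Wasilkowski [16] showed that no stationary iteration using linear information is globally convergent for all analytic functions with simple zeros. This makes polynomials of a given degree a natural class. For complex polynomials of degree at least four, McMullen [10] excluded generally convergent complex rational iterations. Shub and Smale [13] obtained convergence for generic data by allowing conjugation. Kalantari's scalar iteration [9] converges from every point to a root or a critical point. Both positive results use all derivatives up to the degree, so the entire polynomial is known at every step.

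We show that derivatives up to order $\lceil d/2\rceil+1$ suffice for real problems (1.1) of degree $d$, in any number of variables, from every starting point and with arbitrary closed $G$. The precise meaning of global convergence, including the regularity it presupposes, is in Definition 2.7. Our method eventually coincides with (1.2). For even $d$, no method that commutes with changes of sign can use fewer derivatives. For odd $d$ our bounds differ by one. The method is an existence proof, and we make no claim of practical efficiency.

The main difficulty is specific to several variables. The Taylor data at two points determine a polynomial of degree $2p-2$ in one variable. In two variables, the data along an entire line can miss an arbitrarily large term (Example 3.9). The iterates must therefore move through points in general position, although they cannot remember where they have been. We arrange this with a counter kept in one digit of the residual. An unseen term can corrupt the counter, but only by forcing a sharp decrease of the working radius. Recovery from an arbitrary state is in the spirit of self-stabilization [6], and the use of well-placed sample points comes from derivative-free optimization [5].

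Section 2 contains the definitions and four lemmas. Section 3 contains the method, its analysis, the lower bounds and two examples.

## 2. Preliminaries

The spaces $X$ and $Y$ are Euclidean, products carry the sum norm, and $U(x,r)$ is the closed ball. For $G$ with nonempty closed graph put

$$\varphi(x,y)=\operatorname{dist}\bigl((x,-y),\operatorname{graph}G\bigr),\qquad \rho(x)=\varphi(x,F(x)),$$

$$\ell_x(h)=\varphi\bigl(x+h,\,F(x)+\nabla F(x)h\bigr).$$

The function $\varphi$ is 1-Lipschitz. The *residual* $\rho$ vanishes exactly at the solutions of (1.1).

**Definition 2.1.** A set-valued map $\Gamma$ is *Aubin continuous* around $(y_0,u_0)\in\operatorname{graph}\Gamma$ if, for some $M$,

$$\operatorname{dist}(u,\Gamma(y'))\le M\|y-y'\|$$

for all $y,y'$ near $y_0$ and all $u\in\Gamma(y)$ near $u_0$. A point $x\in X$ is *regular* if, for every point $(u,v)$ of $\operatorname{graph}G$ nearest to $(x,-F(x))$, the map

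$$[F(x)+\nabla F(x)(\cdot-x)+G(\cdot)]^{-1}$$

is Aubin continuous around $(F(x)+\nabla F(x)(u-x)+v,\;u)$.

**Definition 2.2.** A *method with $p$ derivatives* is a rule $\Phi$ that assigns a nonempty set of steps to each pair $(T,\Gamma)$. Here $T\colon X\to Y$ is a polynomial of degree at most $p$, and $\Gamma$ is a set-valued map with nonempty closed graph. We require

$$\Phi\bigl(T(-\cdot),\Gamma(-\cdot)\bigr)=-\Phi(T,\Gamma),\qquad \Phi(-T,-\Gamma)=\Phi(T,\Gamma).\tag{2.1}$$

A *sequence of the method* is any sequence satisfying (1.3).

No continuity or computability is assumed. Condition (2.1) says that the signs of the unknown and of the equation are immaterial. It holds for (1.2) and for the methods of Halley and Chebyshev, if undefined steps are set equal to zero.

The *slope* of a function $f$ at $x$ is

$$|\nabla f|(x)=\limsup_{h\to0}\frac{\max\{f(x)-f(x+h),0\}}{\|h\|}.$$

The first lemma is a standard decrease principle; see [3].

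**Lemma 2.3.** *Let $f\ge0$ be continuous. Suppose that $|\nabla f|\ge\kappa>0$ at all points of $U(x,r)$ where $0<f\le f(x)$. Then $\min_{U(x,r)}f\le\max\{0,f(x)-\kappa r\}$.*

*Proof.* For $0<\kappa'<\kappa$, a minimizer of $f+\kappa'\|\cdot-x\|$ on the ball is a zero of $f$ or lies on the boundary. Let $\kappa'\to\kappa$. ∎

We next measure regularity. Call a triple $(x,y,A)$, with $A\colon X\to Y$ linear, *$s$-good* if $1+\|A\|\le1/s$ and the function $h\mapsto\varphi(x+h,y+Ah)$ either vanishes at $0$ or has slope at least $s$ there. For a triple $\zeta$, let $\sigma(\zeta)$ be the supremum of those $s\in(0,\frac14]$ for which every triple at distance less than $s$ from $\zeta$ is $s$-good. Put $\sigma(\zeta)=0$ if there is no such $s$.

A positive supremum is attained. If $s$ works for $\zeta$, then $s-\|\zeta-\zeta'\|$, when positive, works for $\zeta'$. Hence $\sigma$ is 1-Lipschitz. Define the continuous function

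$$s(x)=\sigma(x,F(x),\nabla F(x)).$$

Suppose that $s(x)>0$, that $\|h\|\le\delta\le1$, and that $\delta\|\nabla^2F\|\le\varepsilon$ on the segment $[x,x+h]$. Taylor's formula gives

$$\|F(x+h)-F(x)-\nabla F(x)h\|\le\varepsilon\|h\|,\qquad |s(x+h)-s(x)|\le\frac{\delta}{s(x)}+2\varepsilon.\tag{2.2}$$

**Lemma 2.4.** *If $x$ is regular, then $s(x)>0$.*

*Proof.* Let $A=\nabla F(x)$. The nearest points in Definition 2.1 form a compact set. So there are a neighborhood $O$ of this set and a constant $M$ with the following property. For $(u,v)\in O\cap\operatorname{graph}G$ and all sufficiently small $e'\in Y$, some $(u',v')\in\operatorname{graph}G$ satisfies

$$Au'+v'=Au+v+e',\qquad\|u'-u\|\le M\|e'\|.$$

Let $(x',y')$ be close to $(x,F(x))$, with $\varphi'=\varphi(x',y')>0$. A point $(u,v)$ of the graph nearest to $(x',-y')$ lies in $O$. For small $\theta>0$ take

$$e'=-\theta\,[y'+v+A(u-x')],\qquad h=u'-u+\theta(u-x').$$

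Then

$$x'+h-u'=(1-\theta)(x'-u),\qquad y'+Ah+v'=(1-\theta)(y'+v).$$

Thus $\varphi(x'+h,y'+Ah)\le(1-\theta)\varphi'$, and $0<\|h\|\le M'\theta\varphi'$ with $M'=1+M(1+\|A\|)$. The slope belonging to $(x',y',A')$ is therefore at least $1/(2M')$ whenever $\|A'-A\|\le1/(2M')$. ∎

In the next two lemmas $p\ge2$ and $q=p-2$. Let $F$ be a polynomial of degree at most $2p-2$, so that $P=\nabla^2F$ has degree at most $2q$. The following quantities are determined by $T_x$:

$$V(x,t)=\sum_{j=2}^p\|\nabla^jF(x)\|\,t^{j-1},\qquad B_x(h)=\sum_{j=0}^q\frac{\binom qj}{\binom{2q}j}\,\frac{\nabla^jP(x)h^j}{j!}.$$

We regard $V(x,t)$ as the nonlinearity visible from $x$ at radius $t$. For $\lambda\ge1$,

$$\lambda V(x,t)\le V(x,\lambda t)\le\lambda^pV(x,t).\tag{2.3}$$

For $\|h\|\le t$,

$$\|\nabla T_x(h)-\nabla F(x)\|\le V(x,t),\qquad\|T_x(h)-F(x)-\nabla F(x)h\|\le V(x,t)\|h\|.\tag{2.4}$$

**Lemma 2.5.** *There is $C=C(n,p)$ such that the following hold for $t>0$ and $h,h'\in U(0,t)$.*

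(a) *On the segment $[x,x+h]$ we have $t\|P\|\le C\,[V(x,t)+V(x+h,t)]$.*

(b) *$V(x+h,t)\ge t\|B_x(h')\|-V(x,t)\|h-h'\|/t$.*

(c) *If $g>0$ and the grid $Z=h'+g\{0,\dots,q\}^n$ lies in $U(0,t)$, then*

$$V(x,t)\le C(t/g)^{nq}\,t\max_Z\|B_x\|.$$

*Proof.* (a) The polynomial $\lambda\mapsto P(x+\lambda h)$ has degree at most $2q$. It is therefore the Hermite interpolant of its derivatives of orders $0,\dots,q$ at $0$ and $1$. These are bounded by $V(x,t)/t$ and $V(x+h,t)/t$, respectively.

(b) Let $\tilde P$ be the polar form of $P$ [12], that is, the symmetric multi-affine map of $2q$ arguments with diagonal $P$. Expansion about $x$ shows that $B_x(h)$ is the value of $\tilde P$ at $q$ copies of $x$ and $q$ copies of $x+h$. Hence

$$B_x(h)=B_{x+h}(-h),$$

and so $t\|B_x(h)\|\le V(x+h,t)$. Moreover, $B_x$ is Lipschitz on $U(0,t)$ with constant $V(x,t)/t^2$.

(c) Equivalence of norms on polynomials of degree $q$, applied after composing with linear functionals, gives $V(x,t)\le Ct\max_{U(0,t)}\|B_x\|$. Each tensor product Lagrange polynomial of $Z$ is bounded by $(2t/g)^{nq}$ on this ball. ∎

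Put $N=\binom{n+2q}{n}$ and $b=N+1$. For $r>0$, let $\langle r\rangle$ be the largest number $b^j\le r$ with $j\in\mathbf Z$. We write $\mathbf Z^n\pm\xi$ for the union of the two shifted lattices. The last lemma says that $N$ steps, one from each of $N$ suitable lattices, always visit points in general position.

**Lemma 2.6.** *There are $\xi_1,\dots,\xi_N\in[1,2]^n$ and $c_0>0$, depending only on $n$ and $p$, with the following property. Let $H\ge2$ and $\tau>0$, and let $\pi$ be a permutation of $\{1,\dots,N\}$. For $1\le l\le N$, let $g_l\in[\tau/H,H\tau]$ be an integer power of $b$, and let*

$$h_l\in g_l(\mathbf Z^n\pm\xi_{\pi(l)}),\qquad\|h_l\|\le H\tau .$$

*If $y_0,\dots,y_N\in X$ satisfy $\|y_l-y_{l-1}-h_l\|\le H^{-c_0}\tau$, then every vector-valued polynomial $R$ of degree at most $2q$ satisfies*

$$\max_{U(y_N,H\tau)}\|R\|\le H^{c_0}\max_{1\le l\le N}\|R(y_l)\|.$$

*Proof.* We combine Kronecker's substitution with Liouville's inequality. Put $D=2qN+1$, $E=D^{nN}$ and $\theta=2^{1/E}$. Let the $nN$ coordinates of $\xi_1,\dots,\xi_N$ be the numbers $\theta^{D^j}$, $0\le j<nN$. The constants $c_1,c_2,c_3$ below depend only on $n$ and $p$.

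Translate so that $y_0=0$, and rescale so that $\min g_l=1$. The $g_l$ are now integers not exceeding $H^2$, and $1/H\le\tau\le H$. Also $h_l=g_l(z_l\pm\xi_{\pi(l)})$ with $z_l\in\mathbf Z^n$ and $\|z_l\|\le H^2+2\sqrt n$.

Let $\mathcal D$ be the determinant of the values of the $N$ monomials of degree at most $2q$ at the $N$ points $h_1+\dots+h_l$. Regard the coordinates of the $\xi_i$ as variables. Then $\mathcal D$ is an integer polynomial of degree less than $D$, with coefficients bounded by $H^{c_1}$. It is not the zero polynomial, because the map from $(\xi_i)$ to the $N$ points is an affine bijection of $\mathbf R^{nN}$.

Our substitution sends distinct monomials to distinct powers $\theta^j$ with $j<E$. Since $\theta$ has degree $E$, the value of $\mathcal D$ is a nonzero algebraic integer. Its conjugates are bounded by $H^{c_2}$ and its norm has modulus at least one. Hence $|\mathcal D|\ge H^{-c_3}$.

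For $c_0$ large, replacing the partial sums by the $y_l$ changes the determinant by at most $H^{-c_3}/2$. Cramer's rule then bounds the coefficients of $R$ by a fixed power of $H$ times $\max_l\|R(y_l)\|$. The assertion follows after enlarging $c_0$. ∎

We use the following hypotheses:

(A1) $F$ is a polynomial of degree at most $d$;

(A2) $G$ has nonempty closed graph;

(A3) every point of $X$ is regular;

(A4) for every $c>0$, the slope $|\nabla\rho|$ is bounded away from zero on $\{0<\rho\le c\}$.

**Definition 2.7.** A method is *globally convergent in degree $d$* if, under (A1) and (A2), every sequence of the method converges to a solution of (1.1) in each of these situations:

(I) the sequence is bounded and its cluster points are regular;

(II) (A3) and (A4) hold.

Let us relate these hypotheses to the local ones.

**Remark 2.8.** At a solution, regularity is equivalent to the Aubin continuity assumed in [2], [8], by the Lyusternik–Graves theorem [7]. Thus (A3) is a global form of that assumption.

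Hypothesis (A4) concerns only the behavior at infinity. It follows from (A3) if the sets $\{\rho\le c\}$ are bounded, because $|\nabla\rho|\ge s$ wherever $\rho>0$. In particular, (A3) and (A4) hold for variational inequalities over nonempty compact convex sets when $\nabla F$ is everywhere positive definite. They also hold for equations whose Jacobians have uniformly bounded right inverses. Solutions need not be isolated.

## 3. Global convergence analysis of method (1.3)

Our main result is the following.

**Theorem 3.1.** *For all $n,m\ge1$ and $p\ge2$ there is a method with $p$ derivatives that is globally convergent in degree $2p-2$. In situations (I) and (II), all but finitely many of its steps are solutions of least norm of (1.2). The limit $x^*$ satisfies*

$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|^{p+1}\tag{3.1}$$

*for some $c$ and all large $k$.*

We first describe the method. It involves two exponents. We take $\mu\ge9$ sufficiently large in terms of $n$ and $p$, and then $\nu$ sufficiently large in terms of $n$, $p$ and $\mu$. Since $s(x)\le\frac14$, large powers of $s(x)$ absorb any constant depending on these numbers.

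If $\rho(x)=0$ or $s(x)=0$, the step is $0$. Otherwise write $s=s(x)$, and define $t(x)>0$ and the *radius* $\tau=\tau(x)$ by

$$t(x)+V(x,t(x))=s^\nu,\qquad\tau=\min\{t(x),\ \rho(x)/s^2\}.\tag{3.2}$$

Define the *counter* $i(x)\in\{1,\dots,N\}$ by

$$i(x)\equiv\left\lfloor\frac{\rho(x)}{\langle s^{2\mu}\tau\rangle}+\frac12\right\rfloor\pmod N.$$

If $\rho(x)\le s^2t(x)$, take a *Taylor step*: let $h$ be a solution of least norm of $0\in T_x(h)+G(x+h)$.

Otherwise $\tau=t(x)$, and we take a *short step* $h$. Put $g=\langle s^9\tau/(np)\rangle$ and $w=\langle s^{\mu+1}\tau/N\rangle$, and proceed as follows.

1. Let $h'$ minimize $\ell_x$ on $U(0,s^5\tau)$.
2. Let $h''$ maximize $\|B_x\|$ on $U(h',s^9\tau)\cap g(\mathbf Z^n\pm\xi_{i(x)})$.
3. Let $h\in U(h'',s^\mu\tau)$ be such that $\ell_x(h)/w$ is an integer congruent to $i(x)+1$ modulo $N$.

Stage 1 reduces the predicted residual. Stage 2 keeps the nonlinearity visible and selects a lattice. Stage 3 advances the counter. All choices consistent with these rules are allowed. The set of steps depends only on $T_x$ and $G(x+\cdot)$, and it satisfies (2.1).

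The proof of the theorem rests on three propositions, in which $\deg F\le2p-2$.

**Proposition 3.2.** *Let $\rho(x)>0$ and $s(x)>0$. Then a step exists. A Taylor step satisfies $\|h\|\le\rho(x)/s=s\tau$. For a short step put $r=s^5\tau$ and $\Delta=\rho(x)-\ell_x(h')$. Then*

$$\|h\|\le2r,\qquad\Delta\ge sr,\qquad\ell_x(h)\le\rho(x)-\tfrac78\Delta,\tag{3.3}$$

$$V(x+h,\tau)\ge s^{a-1}V(x,\tau),\tag{3.4}$$

*where $a\ge2$ depends only on $n$ and $p$.*

*Proof.* Let $\|z\|\le\tau$. By (2.4) and (3.2), the triples

$$(x+z,\ F(x)+\nabla F(x)z,\ \nabla F(x))\quad\text{and}\quad(x+z,\ T_x(z),\ \nabla T_x(z))$$

are within $s^{\nu-1}+2s^\nu<s$ of $(x,F(x),\nabla F(x))$. So they are $s$-good. Hence $\ell_x$ and $z\mapsto\varphi(x+z,T_x(z))$ have slope at least $s$ at all points of $U(0,\tau)$ where they are positive. In the Taylor case, Lemma 2.3 gives a zero of the second function in $U(0,\rho(x)/s)$.

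In the short case $\rho(x)>s^2\tau$, and $\ell_x$ is Lipschitz with constant $1/s$. Therefore

$$\ell_x>(s^2-2s^4)\tau>0\quad\text{on }U(0,2r).\tag{3.5}$$

All three stages take place in this ball. Lemma 2.3 gives $\Delta\ge sr$.

Since $\sqrt n\,(q+1)g\le s^9\tau$, the set in stage 2 contains a grid as in Lemma 2.5(c). As $\tau/g\le npb\,s^{-9}$, we obtain $\tau\|B_x(h'')\|\ge s^{a-2}V(x,\tau)$ for a suitable $a$.

By Lemma 2.3 and continuity, the values of $\ell_x$ on $U(h'',s^\mu\tau)$ cover an interval of length $s^{\mu+1}\tau\ge Nw$. So stage 3 can be carried out. Furthermore,

$$\ell_x(h)-\ell_x(h')\le2s^8\tau\le\Delta/8 .$$

Finally, for $\mu\ge a-1$, Lemma 2.5(b) gives $V(x+h,\tau)\ge(s^{a-2}-s^\mu)V(x,\tau)$, which implies (3.4). ∎

Now let $\{x_k\}$ be a sequence of the method. Write $s_k$, $\tau_k$ and $\rho_k$ for the values at $x_k$, and suppose that $s_k>0$ and $\rho_k>0$ for all $k$. Put

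$$\gamma=2aN+1.$$

Step $k$, from $x_k$ to $x_{k+1}$, is called a *drop* if $\tau_{k+1}\le s_{k+1}^\gamma\tau_k$. The next proposition shows that every other step works as intended, however large the unevaluated derivatives are.

**Proposition 3.3.** *If step $k$ is not a drop, then it is a short step, and*

$$\tfrac12\le(s_{k+1}/s_k)^\nu\le2,\qquad\tau_{k+1}\le s_k^{-a}\tau_k,\qquad i(x_{k+1})\equiv i(x_k)+1\pmod N.\tag{3.6}$$

*Proof.* We omit the index $k$ and write $+$ for $k+1$. Let $S=\max\{s,s_+\}$. Since $\tau<s_+^{-\gamma}\tau_+$, relations (2.3) and (3.2) give $V(x_+,\tau)\le s_+^{\nu-\gamma p}$. By Lemma 2.5(a),

$$\varepsilon:=\tau\max_{[x,x_+]}\|P\|\le2CS^{\nu-\gamma p}.$$

For $\nu$ large, (2.2) yields

$$|s_+-s|\le s^{\nu-1}+2\varepsilon\le S^{\nu/2+2}.$$

Thus $\min\{s,s_+\}\ge(1-2^{-\nu})S$. This gives the first assertion of (3.6), and also $\varepsilon\le s^{\nu/2}$.

Suppose the step were a Taylor step. Then (2.2) and (2.4) would give

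$$\rho_+\le\|F(x+h)-T_x(h)\|\le2s^{\nu/2}\tau .$$

Hence $\tau_+\le\rho_+/s_+^2\le4s_+^{\nu/2-2}\tau\le s_+^\gamma\tau$, and the step would be a drop. So it is short, and $\tau+V(x,\tau)=s^\nu$.

If $\tau_+=\lambda\tau$ with $\lambda\ge1$, then (2.3) and (3.4) give

$$2s^\nu\ge s_+^\nu\ge\tau_++V(x_+,\tau_+)\ge\lambda\,[\tau+V(x_+,\tau)]\ge\lambda s^{a-1+\nu}.$$

Hence $\lambda\le s^{-a}$.

It remains to read the counter. Let $u=\langle s_+^{2\mu}\tau_+\rangle$. For $\mu$ large and $\nu\ge2\mu$,

$$s_+^{2\mu}\tau_+\le2s^{2\mu-a}\tau\le s^{\mu+1}\tau/N .$$

So $w/u=b^j$ with $j\ge0$. As $b\equiv1\pmod N$, the number $\ell_x(h)/u$ is an integer congruent to $i(x)+1$. On the other hand, for $\nu$ large,

$$u>\frac{s_+^{2\mu+\gamma}\tau}{b}>2s^{\nu/2}\tau\ge2\,|\rho_+-\ell_x(h)|,$$

where the last inequality comes from (2.2). Rounding $\rho_+/u$ therefore returns that integer. ∎

Call an index $k\ge N$ *certified* if none of the steps $k-N,\dots,k-1$ is a drop. At such an index the radius is small enough for the true map $F$ in all directions.

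**Proposition 3.4.** (a) *If $k$ is certified, then $\tau_k\|\nabla^2F\|\le s_k^{\nu/2}$ on $U(x_k,2N\tau_k)$.*

(b) *If step $k$ is a drop, $l>k$, and none of $k+1,\dots,l$ is certified, then $\tau_l\le2^{-(l-k)/N}\tau_k$.*

*Proof.* Take $\nu\ge N$. By (3.6), over at most $N$ consecutive steps that are not drops, the value of $s$ changes by a factor of at most 2. If $s$ is any one of these values, all of them lie in $[s^2,s^{1/2}]$.

(a) Put $s=s_k$ and $\tau=\tau_k$. For $k-N\le l<k$ we have

$$s^{2\gamma}\le\tau_{l+1}/\tau_l\le s^{-2a}.$$

So there is $c=c(n,p)$ such that $H=s^{-c}\ge2N$ and all radii and mesh sizes of these steps lie in $[\tau/H,H\tau]$.

By Proposition 3.3, the steps are short and their counters take all $N$ values. Each step differs from its lattice vector $h''$ by at most $s^{\mu/2}H\tau$. This is at most $H^{-c_0}\tau$ if $\mu\ge2c(c_0+1)$. Moreover, for $k-N\le l\le k$,

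$$\|P(x_l)\|\le s_l^\nu/\tau_l\le2^NHs^\nu/\tau .$$

Lemma 2.6 gives $\tau\|P\|\le2^NH^{c_0+1}s^\nu$ on $U(x_k,H\tau)$. This is at most $s^{\nu/2}$ for $\nu$ large.

(b) The steps $k,\dots,l-1$ split into blocks, each consisting of a drop followed by at most $N-1$ other steps. There are at least $(l-k)/N$ blocks. A block that begins with step $j$ multiplies the radius by at most $s_{j+1}^{\gamma-2aN}\le\frac12$. ∎

*Proof of Theorem 3.1.* Assume (I) or (II). If some $\rho_k=0$, the sequence stays at a solution. If some $s_k=0$, it stays at a point that is not regular, by Lemma 2.4, and this is excluded. So we may suppose that all $\rho_k$ and $s_k$ are positive.

*Step 1: only finitely many indices are certified.* Suppose the contrary, and let $k_0$ be the first certified index. Given $l\ge k_0$, let $k$ be the largest certified index not exceeding $l$. If $l>k$, then step $k$ is a drop, since otherwise $k+1$ would be certified. As $\sum_{j\ge0}2^{-j/N}\le2N$, Proposition 3.4(b) gives

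$$\tau_l\le\tau_k,\qquad U(x_l,\tau_l)\subset U(x_k,2N\tau_k).$$

These relations also hold for $l=k$.

By Proposition 3.4(a), we may apply (2.2) at $x_k$ with $\delta=2N\tau_k$ and $\varepsilon=2Ns_k^{\nu/2}$. For $\nu$ large this gives $s_l\ge s_k/2$, and so $s_k^{\nu/2}\le s_l^3$. Consequently, for every $l\ge k_0$,

$$\|F(x_l+z)-F(x_l)-\nabla F(x_l)z\|\le s_l^3\|z\|\qquad(\|z\|\le\tau_l).\tag{3.7}$$

Write $h_l=x_{l+1}-x_l$. For a Taylor step, (2.4), (3.7) and Proposition 3.2 give

$$\rho_{l+1}\le2s_l^3\|h_l\|\le\rho_l/8,\qquad\|h_l\|^2\le s_l^2\tau_l^2=\rho_l\tau_l\le\rho_l.\tag{3.8}$$

For a short step, (3.3) and (3.7) give

$$\rho_{l+1}\le\rho_l-\tfrac78\Delta_l+2s_l^3r_l\le\rho_l-\tfrac34\Delta_l.\tag{3.9}$$

In particular, the residuals decrease from $k_0$ on.

We claim that $\Delta_l\ge\kappa r_l$ for all these short steps, with a fixed $\kappa>0$. In situation (I), Lemma 2.4 and continuity give $\inf s_l>0$, and the claim follows from (3.3). In situation (II), let $\kappa_0$ be the bound in (A4) for $c=\rho_{k_0}$. By (3.5) and (3.7), $\rho$ is positive on $U(x_l,r_l)$. Lemma 2.3 applied to $\rho$, followed by (3.7), gives

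$$\Delta_l\ge\kappa_0r_l-s_l^3r_l\ge\kappa_0r_l-\Delta_l .$$

So $\kappa=\kappa_0/2$ will do.

By (3.9) and the claim, the lengths of the short steps have a finite sum. By (3.8), so do the lengths of the Taylor steps. Thus $\{x_l\}$ converges, and its limit is regular by hypothesis. Hence $s_l$ and $t(x_l)$ are bounded away from zero.

Each short step now lowers the residual by at least $\frac34s_l^6t(x_l)$, which exceeds a positive constant. So all late steps are Taylor steps. By Proposition 3.3 they are drops, and no late index is certified. This contradiction completes Step 1.

*Step 2: convergence.* By Step 1 there is a drop after which no index is certified. Proposition 3.4(b) gives $\sum\tau_l<\infty$, so $x_l$ converges to a point $x^*$. This point is regular, and again $s_l$ and $t(x_l)$ are bounded away from zero.

Since $\tau_l\to0$, for large $l$ we have $\tau_l=\rho_l/s_l^2<t(x_l)$. Thus all late steps are Taylor steps, and $\rho(x^*)=0$. With constants depending on the problem,

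$$\|h_l\|\le c_1\rho_l,\qquad\rho_{l+1}\le\|F(x_l+h_l)-T_{x_l}(h_l)\|\le c_2\rho_l^{p+1}.$$

It follows that $\|x_{l+1}-x^*\|\le\sum_{j>l}\|h_j\|\le2c_1\rho_{l+1}$ for large $l$. Since $\rho$ is locally Lipschitz, $\rho_l\le c_3\|x_l-x^*\|$. Together these inequalities give (3.1). ∎

We turn to the lower bounds. Producing cycles by interpolation is a classical device. Condition (2.1) lets us apply it to an arbitrary method, with control of the degree.

**Theorem 3.5.** *Let $\Phi$ be any method with $p\ge1$ derivatives.*

(a) *For some problem satisfying (A1) and (A2) with $d=2p$, the method has a periodic sequence of regular points that are not solutions. If $n\ge m$, one can take $G\equiv\{0\}$.*

(b) *If $n\ge2$, the method has a periodic sequence of non-solutions for some problem satisfying (A1)–(A4) with $d=2p+1$.*

*Proof.* Let $G\equiv K$, where $K$ is a proper subspace of $Y$ of codimension at most $n$. A point $x$ is then regular whenever $\nabla F(x)X+K=Y$. Choose $y\notin K$ and a linear map $A$ with $AX+K=Y$. Put $T(x)=y+Ax$ and take $h\in\Phi(T,G)$.

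If $h=0$, then $F=T$ proves both assertions. Otherwise choose a linear form $u$ on $X$ with $u(h)=1$. For $j\ge0$ put

$$S_j(\lambda)=\frac{\int_0^\lambda v^j(1-v)^j\,dv}{\int_0^1v^j(1-v)^j\,dv}.$$

This polynomial has degree $2j+1$, vanishes to order $j+1$ at $0$, and satisfies $S_j(1-\lambda)=1-S_j(\lambda)$.

(a) Let $Q(\lambda)=\int_0^\lambda(1-2S_{p-1})$. Then $Q(\lambda)=\lambda+O(\lambda^{p+1})$ and $Q(1-\lambda)=Q(\lambda)$. Define

$$F(x)=y+A\bigl[Q(u(x))\,h+Q'(u(x))\,(x-u(x)h)\bigr].$$

This map has degree at most $2p$. It satisfies $F(x)=T(x)+O(\|x\|^{p+1})$ and $F(h-x)=F(x)$. Thus $T_0=T$ and $T_h=T(-\cdot)$. By (2.1), $0,h,0,h,\dots$ is a sequence of the method. Both points are regular, and neither is a solution.

(b) Take $K=\{0\}\times\mathbf R^{m-1}$, $y=(1,0,\dots,0)$ and $Ax=e(x)y$, where $e$ is a nonzero linear form. Since $n\ge2$, we can choose $u$ not proportional to $e$. Let $F=fy$, where

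$$f(x)=1+e(x)-(2+e(h))\,S_p(u(x)).$$

Then $T_0=T$ and $T_h=-T(-\cdot)$, so the method again has the sequence $0,h,0,h,\dots$. The residual is $|f|$, and it equals 1 at both points. On $\ker u$, the derivative of $f$ at every point is the same nonzero form $e|_{\ker u}$. Hence (A3) and (A4) hold. ∎

**Corollary 3.6.** *For $d\ge2$ and any $n,m\ge1$, let $p^*(d)$ be the least number of derivatives of a method that is globally convergent in degree $d$. Then*

$$\lfloor d/2\rfloor+1\le p^*(d)\le\lceil d/2\rceil+1.$$

*In particular, $p^*(d)=d/2+1$ for even $d$. If convergence is demanded only in situation (II), and if $n\ge2$ and $d\ge3$, the least number is $\lceil d/2\rceil$ or $\lceil d/2\rceil+1$.*

*Proof.* A method with fewer than $p$ derivatives is also a method with $p$ derivatives. Apply Theorem 3.1 with $p=\lceil d/2\rceil+1$, Theorem 3.5(a) with $p=\lfloor d/2\rfloor$, and Theorem 3.5(b) with $p=\lceil d/2\rceil-1$. ∎

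**Remark 3.7.** The main theorems of [2], [8] provide one convergent sequence from each point of a small ball, for Hölder smooth maps between Banach spaces. Theorem 3.1 is restricted to polynomials in finite dimensions. Within that class, under (A3) and (A4), every starting point and every admissible choice of steps lead to a solution. No Lipschitz constant or regularity modulus is supplied to the method. We count only information about $F$: the number $s(x)$ and the subproblems involving $G$ are assumed to be computed exactly. We do not know whether $p$ derivatives suffice in degree $2p-1$ when $p\ge2$.

We close with two examples. The first shows that (1.2) itself needs modification. The second shows the obstacle that stages 2 and 3 overcome.

**Example 3.8.** Let $X=Y=\mathbf R$, $G\equiv\{0\}$, and

$$F(x)=6x^5-15x^4+10x^3+x-1.$$

Then $F'(x)=1+30x^2(1-x)^2\ge1$, so (A3) and (A4) hold. For $p=2$ we have $T_0(h)=h-1$ and $T_1(h)=h+1$. Hence the superquadratic method of [2], [8] cycles between $0$ and $1$. The method of Theorem 3.1 with $p=4$ converges from every point, with order five.

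**Example 3.9.** Let $X=Y=\mathbf R^2$, $G\equiv\{0\}$, $p\ge3$, $L\in\mathbf R$, and

$$F(u,v)=(u+Lv^{p+1},\ v).$$

This is a polynomial automorphism of degree at most $2p-2$, so (A1)–(A4) hold with $d=2p-2$. At every point of the line $v=0$, its derivatives up to order $p$ agree with those of the identity. No number of evaluations on that line gives any bound on $L$. By Proposition 3.4(a), $N$ consecutive steps of our method without a drop do give such a bound.
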